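\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[comma]{natbib}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\bsy}{\boldsymbol y}
\newcommand{\bsX}{\boldsymbol X}
\newcommand{\bsY}{\boldsymbol Y}
\newcommand{\bsZ}{\boldsymbol Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The sharp dependence uncertainty bound for the energy distance of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected loss in energy score caused by a wrong forecast is half the energy distance between the forecast and the true distribution. We determine how large this loss can be when only the copula is wrong. We prove that the two Fr\'echet bounds are the unique pair of bivariate copulas at maximal energy distance, which solves an open problem of Bernard and M\"uller. Consequently, for uniform marginals, a misspecified bivariate copula raises the expected energy score by at most $\sqrt2+\log(1+\sqrt2)-2\approx 29.56\%$, and this is sharp. The result is special to dimension two. In every higher dimension the maximal distance exceeds the distance between any two copulas of perfect monotone dependence.
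\end{abstract}
\textbf{Keywords}: dependence uncertainty bounds, energy distance, energy score, Fr\'echet bounds, Markov operator.

\section{Introduction}

The energy score of \cite{gneiting2007} is the standard strictly proper scoring rule for multivariate forecasts. Its divergence is half the energy distance $\EE$, for which we refer to \cite{szekely2017}. How strongly this score reacts to errors in the dependence structure is a matter of debate. \cite{pinson2013} found only a weak reaction in Gaussian models, whereas \cite{ziel2019} reached a more favourable conclusion and proposed to apply the score directly to the copula. See also \cite{stock2022}.

\cite{bernard2020} started to study the question without parametric assumptions. They found the sharp lower bound for the expected distance $S(C_1,C_2)$ between independent samples of two copulas, and the sharp upper bound for $S(C,C)$ in dimensions two and three. The second problem is taken further in \cite{bernard2022}. However, the quantity that measures the discrimination ability is $\EE(C_1,C_2)$, a signed sum of three such terms, and bounding the terms separately does not give a sharp result. Bernard and M\"uller asked whether in the bivariate case $\EE$ is maximized by the Fr\'echet bounds $C^+$ and $C^-$. They showed that the corresponding statement for $S$ is false, and they exhibited a quite different pair whose energy distance is only about $8\%$ smaller.

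To the best of our knowledge the question has remained open. It asks for the maximum of a convex functional of two unknown copulas, and the distance is not controlled by the pointwise ordering $C^-\le C\le C^+$. Some related problems have been solved recently. \cite{wang2025} optimize several classes of quadratic functionals of a single coupling. \cite{ansari2026} shows that $C^+$ and $C^-$ are the copulas farthest from independence in quadratic Wasserstein distance, and \cite{schrott2026} proves a Gaussian counterpart. In both of these papers one of the two distributions is fixed. \cite{maga2026} treats the diameter and the Chebyshev radius of the set of bivariate copulas in the rectangular distance.

In this paper we answer the question affirmatively and determine all cases of equality (Theorem \ref{main}). This gives the exact worst case of the bivariate energy score under copula misspecification (Corollary \ref{score}). We also show that the analogous statement fails in every dimension $d\ge3$ (Theorem \ref{higher}), and for the generalized energy distance with a small exponent (Example \ref{smallbeta}).

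The proof writes $\EE$ as a term bounded by a transport cost, minus the squared norm of a commutator. The transport cost alone is slightly too large, and the main work is to show that the commutator always makes up for the excess. We use several classical tools: the Gaussian mixtures of \cite{schoenberg1938}, the correspondence between copulas and Markov operators \citep{brown1966}, and the representation of kernel distances as Hilbert--Schmidt norms \citep{gretton2005,sejdinovic2013}. Projecting out the constants before using spectral information is an idea familiar from the quadratic assignment problem, see \cite{hadley1992}.

Section \ref{S1} contains the definitions and the operator representation. The bound for $\EE$ is proved in Section \ref{S2}. In Section \ref{S3} we apply it to the energy score and discuss higher dimensions and other exponents. Section \ref{S4} lists some open questions.

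\section{Energy distance and Markov operators\label{S1}}

For independent random vectors $\bsX\sim F$ and $\bsY\sim G$ in $\R^d$ let $S(F,G)=\E\|\bsX-\bsY\|_2$. The \textit{energy distance} and the \textit{energy score} are
$$
\EE(F,G)=2S(F,G)-S(F,F)-S(G,G),\qquad ES(F,\bsy)=\E\|\bsX-\bsy\|_2-\tfrac12S(F,F).
$$
We identify copulas with the corresponding probability measures. For $d=2$ the Fr\'echet bounds $C^+$ and $C^-$ are the uniform distributions on the two diagonals of the unit square, and elementary integration gives
\begin{equation}\label{value}
\EE(C^+,C^-)=\frac{\sqrt2}{3}\left(\sqrt2+\log(1+\sqrt2)-2\right)\approx0.1393 .
\end{equation}
(The value $0.069$ given in \cite{bernard2020} corresponds to $\EE/2$.)

Theorems and corollaries are stated for the unit cube. In the lemmas and in the proofs of the theorems we move all copulas to $[-1,1]^d$ by the map $u\mapsto2u-1$. This doubles $S$ and $\EE$, and we write $\EE_0$ for $\EE(C^+,C^-)$ on this scale. Throughout, $U$ and $U'$ are independent and uniform on $[-1,1]$. Decimal numbers after the sign $\approx$ are rounded values of explicit elementary expressions, or of roots of the equations in Lemma \ref{spectrum}.

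\subsection{A commutator representation}

Let $\HH$ be the Hilbert space of functions on $[-1,1]$ with $\E f(U)=0$ and $\E f(U)^2<\infty$, with inner product $\ip fg=\E f(U)g(U)$. It is the orthogonal sum of its odd part $\HH_o$ and its even part $\HH_e$. For operators, $\|\cdot\|$ denotes the Hilbert--Schmidt norm, and $[A,B]=AB-BA$. By the operator with kernel $k$ we mean the operator $A$ on $\HH$ with $\ip f{Ag}=\E f(U)k(U,U')g(U')$. It does not change if functions of one variable are added to $k$.

Fix two bivariate copulas $C_1,C_2$. Choose $V_1,V_2$ conditionally independent given $U$, with $(U,V_i)\sim C_i$, and define
$$
Tf(u)=\E\left(f(V_1)-f(V_2)\mid U=u\right),\qquad f\in\HH .
$$
This is the difference of the two Markov operators, so its operator norm is at most $2$. Interchanging the coordinates in both copulas replaces $T$ by $T^*$.

Let $\nu(dt)=(2\sqrt\pi)^{-1}t^{-3/2}dt$ on $(0,\infty)$. We use the standard integrals
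\begin{equation}\label{mixture}
\int\big(1-e^{-tz^2}\big)\nu(dt)=|z|,\qquad \int e^{-b^2/(4t)}e^{-tz^2}\nu(dt)=\frac{e^{-b|z|}}{b},\quad b>0 .
\end{equation}
Let $K_t$ be the operator with kernel $e^{-t(u-v)^2}$. It is positive semidefinite and leaves $\HH_o$ and $\HH_e$ invariant. By \eqref{mixture}, the positive semidefinite operator $L=\int K_t^2\,\nu(dt)$ has the continuous kernel
\begin{align}
\ell(v,w)&=\int \mathrm{cov}\big(e^{-t(v-U)^2},e^{-t(w-U)^2}\big)\nu(dt)\nonumber\\
&=\E\|(v,w)-(U,U')\|_2-\E\|(v,w)-(U,U)\|_2.\label{ell}
\end{align}
In particular $L$ has finite trace. The first term in \eqref{ell} is even in each variable, and hence
\begin{equation}\label{E0}
\EE_0=2\,\E\ell(U,U)-2\,\E\ell(U,-U).
\end{equation}

\begin{lemma}\label{representation}
For all bivariate copulas $C_1,C_2$ we have
$$
2\EE(C_1,C_2)=\tr(TLT^*)+\tr(T^*LT)-\int\|[K_t,T]\|^2\,\nu(dt).
$$
\end{lemma}

\begin{proof}
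Let $\mu=C_1-C_2$. By \eqref{mixture},
$$
\EE(C_1,C_2)=\int\!\!\iint e^{-t(u-u')^2}e^{-t(v-v')^2}\mu(du,dv)\,\mu(du',dv')\,\nu(dt).
$$
Both marginals of $\mu$ vanish, so each Gaussian factor can be replaced by its doubly centered version. If $\sum_i k_if_i(u)f_i(u')$ is the Mercer expansion of the latter, the inner integral equals $\sum_{i,j}k_ik_j\ip{f_i}{Tf_j}^2=\tr(K_tTK_tT^*)$. It remains to integrate the identity
$$
2\tr(K_tTK_tT^*)=\|TK_t\|^2+\|K_tT\|^2-\|[K_t,T]\|^2 .
$$
\end{proof}

\subsection{Exponential kernels}

The eigenfunctions of $K_t$ are not explicit, but those of certain averages are. For $b>0$ let
$$
g_b(t)=(\sqrt2\,b)^{1/2}e^{-b^2/(4t)},\qquad M_b=\int g_b(t)K_t\,\nu(dt).
$$
By \eqref{mixture}, $M_b$ has the kernel $(\sqrt2\,b)^{1/2}e^{-b|u-v|}/b$, and
\begin{equation}\label{gram}
\int g_b^2\,d\nu=1,\qquad \Big(\int g_bg_{b'}\,d\nu\Big)^2=\frac{2bb'}{b^2+b'^2}.
\end{equation}
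The next lemma is a centered version of the classical eigenvalue computation for the Ornstein--Uhlenbeck covariance.

\begin{lemma}\label{spectrum}
The eigenvalues of $M_b$ are simple and are given by
$$
\kappa_j^b=\frac{(\sqrt2\,b)^{1/2}}{b^2+\omega_j^2},\qquad j\ge1,
$$
where $\omega_j$ is the unique root in $(j\pi/2,(j+1)\pi/2)$ of
$$
\tan\omega=-\frac\omega b\quad(j\text{ odd}),\qquad \tan\omega=\frac{b^2\omega}{b^2+(1+b)\omega^2}\quad(j\text{ even}).
$$
The normalized eigenfunctions $e_j^b$ form a basis of $\HH$. They are proportional to $\sin(\omega_ju)$ for odd $j$, and to $\cos(\omega_ju)-\sin(\omega_j)/\omega_j$ for even $j$.
\end{lemma}

\begin{proof}
The function $y(u)=b^{-1}\E e^{-b|u-U|}f(U)$ is the unique solution of $b^2y-y''=f$ with $y'(\pm1)=\mp by(\pm1)$. By Plancherel's theorem $0<\E f(U)y(U)<b^{-2}\|f\|^2$ for $f\ne0$. So for an eigenfunction $f$ there is an $\omega>0$ such that $y-f/(b^2+\omega^2)$ is constant, and then $f''+\omega^2f$ is constant.

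Up to a factor, an odd solution is $f=\sin\omega u$ with $y=f/(b^2+\omega^2)$. An even solution with mean zero is $f=\cos\omega u-\sin\omega/\omega$, with $y=\cos(\omega u)/(b^2+\omega^2)-\sin\omega/(b^2\omega)$. The boundary condition is equivalent to the stated equations. Their right-hand sides have constant sign, vanish at $0$ and have derivative less than $1$, which locates the roots.
\end{proof}

We use two values of $b$. Let $\alpha\approx0.202414$ be the value for which $\omega_1=1.69$, and let $\gamma\approx1.482211$ be the value for which $\omega_2=3.38$. They solve a linear and a quadratic equation, respectively. The leading eigenvalues are listed in Table \ref{tab}.

\begin{table}[!htbp]
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$b=\alpha$} & \multicolumn{2}{c}{$b=\gamma$}\\
$j$ & $\omega_j$ & $\kappa_j^\alpha$ & $\omega_j$ & $\kappa_j^\gamma$\\ \hline
1 & 1.69 & 0.18468 & 2.1700 & 0.2096\\
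2 & 3.1524 & 0.05362 & 3.38 & 0.10629\\
3 & 4.7549 & 0.02362 & 5.0005 & 0.05322\\
4 & 6.2886 & 0.0135 & 6.4174 & 0.0334
\end{tabular}
\caption{Rounded frequencies and eigenvalues of $M_\alpha$ and $M_\gamma$.\label{tab}}
\end{table}

Let $s(u)=|\sin(1.69u)|$ and $m_j=\E s(U)^j$, so that
\begin{gather*}
m_1\approx0.662084,\quad m_2\approx0.534934,\quad m_3\approx0.464513,\\
m_4\approx0.418421,\quad m_6\approx0.360002,\quad \sigma^2:=m_4-m_2^2\approx0.132266 .
\end{gather*}
We work with the three eigenfunctions
$$
\phi(u)=e_1^\alpha(u)=\frac{\sin(1.69u)}{\sqrt{m_2}},\qquad \psi(u)=e_2^\gamma(u)=\frac{m_2-s(u)^2}{\sigma},\qquad \tilde\psi=e_2^\alpha .
$$
The point of taking $3.38=2\cdot1.69$ is that $\psi$ is an affine function of $\phi^2$. Integrating products of sines and cosines gives
\begin{equation}\label{overlap}
\ip\phi{e_1^\gamma}^2\approx0.987,\qquad \ip\psi{\tilde\psi}^2\approx0.997,\qquad \max|\tilde\psi|<1.42 .
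\end{equation}
Finally we fix the constants
$$
a=0.00276,\qquad c=0.0259,\qquad c'=0.012 .
$$
According to Table \ref{tab} they satisfy
\begin{gather}
a\le0.26\,(\kappa_1^\gamma-\kappa_2^\gamma)^2,\qquad a\le0.981\,(\kappa_2^\gamma-\kappa_3^\gamma)^2,\label{gapa}\\
c'\le0.7\,(\kappa_1^\alpha-\kappa_2^\alpha)^2,\qquad c\le(\kappa_1^\alpha-\kappa_3^\alpha)^2,\qquad c\le0.89\,(\kappa_1^\alpha-\kappa_4^\alpha)^2.\label{gapc}
\end{gather}

\section{Dependence uncertainty bounds for $\EE$\label{S2}}

We need three estimates. The first holds for every bounded operator $T$, the second is a pointwise inequality for $\ell$, and the third uses that $T$ comes from two copulas. We write
$$
\lambda=\ip\phi{T\phi},\qquad \tau=\ip\psi{T\psi},\qquad \vartheta=\ip{\tilde\psi}{T\phi}.
$$
A subscript $*$ marks the corresponding quantity for the transposed copulas, that is, for $T^*$. Note that $\lambda_*=\lambda$ and $\tau_*=\tau$.

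\subsection{Lower bound on the commutator}

\begin{lemma}\label{commutator}
Let $\Lambda(T)=a(\|T\psi\|^2-\tau^2)+c(\|T\phi\|^2-\lambda^2)-(c-c')\vartheta^2$. Then
$$
\int\|[K_t,T]\|^2\,\nu(dt)\ge\Lambda(T)+\Lambda(T^*).
$$
\end{lemma}

\begin{proof}
Split $T$ into four blocks according to $\HH=\HH_o\oplus\HH_e$. As $K_t$ preserves parity, the left-hand side is the sum of the same expressions for the blocks.

Let $X$ be the block $\HH_o\to\HH_o$. By \eqref{gram}, the Cauchy--Schwarz inequality and \eqref{gapc}, its contribution is at least
$$
\|[M_\alpha,X]\|^2=\sum_{i,j\text{ odd}}(\kappa_i^\alpha-\kappa_j^\alpha)^2\ip{e_i^\alpha}{Xe_j^\alpha}^2\ge c\left(\|X\phi\|^2+\|X^*\phi\|^2-2\lambda^2\right).
$$
In the same way, using $M_\gamma$ and \eqref{gapa}, the block $X:\HH_e\to\HH_e$ contributes at least $a(\|X\psi\|^2+\|X^*\psi\|^2-2\tau^2)$.

It remains to prove that every bounded $X:\HH_e\to\HH_o$ satisfies
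\begin{equation}\label{mixed}
\int\|[K_t,X]\|^2\nu(dt)\ge a\|X\psi\|^2+c\|X^*\phi\|^2-(c-c')\ip{\tilde\psi}{X^*\phi}^2 .
\end{equation}
Indeed, applying \eqref{mixed} to the blocks $\HH_e\to\HH_o$ of $T$ and of $T^*$ and adding the four bounds gives the lemma.

Put $Y_t=[K_t,X]$ and $y_t=\ip\phi{Y_t\psi}$, and define
\begin{align*}
\xi&=\int g_\gamma(t)Y_t\psi\,\nu(dt)=(M_\gamma-\kappa_2^\gamma)X\psi\in\HH_o,\\
\eta&=\int g_\alpha(t)Y_t^*\phi\,\nu(dt)=(\kappa_1^\alpha-M_\alpha)X^*\phi\in\HH_e .
\end{align*}
Keeping only one row and one column of $Y_t$, we have
$$
\|Y_t\|^2\ge\|Y_t\psi-y_t\phi\|^2+\|Y_t^*\phi-y_t\psi\|^2+y_t^2 .
$$
By Cauchy--Schwarz, the integrals of the first two terms are at least $\|\xi\|^2-\ip\xi\phi^2$ and $\|\eta\|^2-\ip\eta\psi^2$. By \eqref{gram}, $(\int g_\alpha g_\gamma\,d\nu)^2<0.27$. Since $0.27\cdot0.55\cdot0.75<0.45\cdot0.25$, the Gram matrix of $\sqrt{0.55}\,g_\gamma$ and $\sqrt{0.75}\,g_\alpha$ is dominated by the identity. Hence $\int y_t^2\,\nu(dt)\ge0.55\ip\xi\phi^2+0.75\ip\eta\psi^2$, and
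\begin{equation}\label{shared}
\int\|Y_t\|^2\nu(dt)\ge\|\xi\|^2-0.45\ip\xi\phi^2+\|\eta\|^2-0.25\ip\eta\psi^2 .
\end{equation}

Consider the orthogonal decompositions $\xi=\xi_1e_1^\gamma+\xi'$ and $\eta=\eta_1\tilde\psi+\eta'$. By \eqref{overlap},
$$
|\ip\xi\phi|\le|\xi_1|+\sqrt{0.015}\,\|\xi'\|,\qquad |\ip\eta\psi|\le|\eta_1|+\sqrt{0.015}\,\|\eta'\| .
$$
So \eqref{gapa} and Cauchy--Schwarz yield
$$
\|\xi\|^2-a\|X\psi\|^2\ge0.74\,\xi_1^2+0.019\|\xi'\|^2\ge\frac{\ip\xi\phi^2}{\frac1{0.74}+\frac{0.015}{0.019}}\ge0.45\ip\xi\phi^2 ,
$$
and \eqref{gapc} yields
\begin{align*}
\|\eta\|^2-c\|X^*\phi\|^2+(c-c')\ip{\tilde\psi}{X^*\phi}^2&\ge0.3\,\eta_1^2+0.11\|\eta'\|^2\\
&\ge\frac{\ip\eta\psi^2}{\frac1{0.3}+\frac{0.015}{0.11}}\ge0.25\ip\eta\psi^2 .
\end{align*}
Together with \eqref{shared} this proves \eqref{mixed}.
\end{proof}

\subsection{Upper bound on the transport cost}

We first estimate the mean distance from the origin to a square,
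$$
r_q(x,y)=\E\|(x+qU,\,y+qU')\|_2 .
$$

\begin{lemma}\label{square}
For $0<q\le x$ and $\rho=\|(x,y)\|_2$ we have
$$
r_q(x,x)\le\sqrt2\Big(x+\frac{q^2}{12x}\Big),\qquad r_q(x,y)\ge\rho+\frac{q^2}{6\sqrt{\rho^2+q^2}} .
$$
\end{lemma}

\begin{proof}
For the first inequality we may assume $x=1$. With $G(u,v)=\int_0^u\!\int_0^v\|z\|_2\,dz$ we have
$$
4q^2r_q(1,1)=G(1+q,1+q)+G(1-q,1-q)-2G(1-q,1+q).
$$
The first two terms are cubic polynomials in $q$, and differentiation gives $(\partial_v-\partial_u)^4G=-(u+v)^4/(uv(u^2+v^2)^{3/2})$. So the function $D(q)=4q^2r_q(1,1)-4\sqrt2(q^2+q^4/12)$ vanishes at $0$ together with its first three derivatives, and
$$
D^{(4)}(q)=8\sqrt2\left(\frac1{(1-q^2)(1+q^2)^{3/2}}-1\right).
$$
This is negative near $0$ and changes sign once on $(0,1)$. Integrating four times, we see that $D$ is negative near $0$ and changes sign at most once. Since $D(1)=\frac83(\sqrt2+\arsinh1)-\frac{13}3\sqrt2\approx-0.0067$, we get $D\le0$ on $[0,1]$.

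For the second inequality let $\bsZ=(x+qU,y+qU')$, and let $Z_1,Z_2$ be its components parallel and orthogonal to $(x,y)$. Then $\|\bsZ\|_2\ge Z_1+Z_2^2/(2\|\bsZ\|_2)$. The symmetries of the square give $\E Z_1=\rho$, $\E Z_2^2=q^2/3$ and $\E Z_2^2\|\bsZ\|_2^2=\frac{q^2}3(\rho^2+\frac{14}{15}q^2)$. Now apply Jensen's inequality to $z\mapsto z^{-1/2}$ with the weight $3Z_2^2/q^2$.
\end{proof}

\begin{lemma}\label{pointwise}
Let $\Delta(v,w)=\ell(v,-v)+\ell(w,-w)-2\ell(v,w)$. For all $v,w\in[-1,1]$,
$$
\Delta(v,w)\le a\,(\psi(v)-\psi(w))^2-4c\,(\phi(v)\phi(w))_+ ,
$$
and the inequality is strict if $|v|\ne|w|$.
\end{lemma}

\begin{proof}
The function $\Delta$ is symmetric and satisfies $\Delta(-v,-w)=\Delta(v,w)$ and $\Delta(v,-v)=0$. Moreover $\psi$ is even and $\phi(v)$ has the sign of $v$. So it suffices to prove
\begin{align}
\Delta(v,-w)-\Delta(v,w)&\ge4c\,\phi(v)\phi(w), &&0\le w\le v\le1,\label{signs}\\
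\Delta(v,-w)&<a\,(\psi(v)-\psi(w))^2, &&0\le w<v\le1.\label{core}
\end{align}

\textit{Step 1: proof of \eqref{signs}.} Put $z=v^2+w^2$, $B=2U^2+z$, $x=2|U|v$ and $y=2|U|w$. By \eqref{ell}, the left-hand side of \eqref{signs} equals
\begin{multline*}
\E\left(\sqrt{B+x-y}+\sqrt{B-x+y}-\sqrt{B+x+y}-\sqrt{B-x-y}\right)\\
=\frac14\,\E\int_{-x}^x\int_{-y}^y(B+t+t')^{-3/2}dt'\,dt\ \ge\ 4vw\,\E\frac{U^2}{B^{3/2}}\ \ge\ \frac{4vw}{3\,(1.2+z)^{3/2}} .
\end{multline*}
Both inequalities are Jensen's, the second one with the weight $3U^2$. As $\sin t\le te^{-t^2/6}$ on $[0,\pi]$, we have $\phi(v)\phi(w)\le5.34\,vw\,e^{-0.476z}$. The maximum of $(1.2+z)^{3/2}e^{-0.476z}$ is less than $2.21$, and $3c\cdot5.34\cdot2.21<1$. This proves \eqref{signs}.

\textit{Step 2: an upper bound for $\Delta(v,-w)$.} Let $p=(v+w)/2$, $q=(v-w)/2$ and $R=\sqrt{1+p^2}$, so that $0<q\le\min(p,1-p)$. Put $J(p,q)=\E\sqrt{p^2+(U-q)^2}$. The mixed derivative of the first term in \eqref{ell} is $\frac14\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\|(1+\epsilon v,1+\epsilon'w)\|_2$. Integrating it over $[w,v]^2$ and adding the contribution of the second term gives
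\begin{align*}
\Delta(v,-w)={}&q^2\big(r_q(1-p,1-p)+r_q(1+p,1+p)-2r_q(1+p,1-p)\big)\\
&+\sqrt2\,\big(2J(p,q)-J(p+q,0)-J(p-q,0)\big).
\end{align*}
We have $J_q(p,0)=0$ and $J_{qq}(p,q)=\frac12(f(1+q)+f(1-q))$ with $f(x)=x/\sqrt{x^2+p^2}$. The derivative $f^{(4)}(x)=15p^2x(3p^2-4x^2)(x^2+p^2)^{-9/2}$ is negative for $x\ge1-q\ge p$. Hence Taylor's formula gives
$$
2J(p,q)-2J(p,0)\le\frac{q^2}R-\frac{q^4}{12}\cdot\frac{3p^2}{R^5}.
$$
The second, fourth and sixth derivatives of $p\mapsto J(p,0)$ are
$$
\arsinh\frac1p-\frac1R,\qquad\frac{1+4p^2}{p^2R^5},\qquad\frac{6+27p^2+36p^4+120p^6}{p^4R^9}>0,
$$
and therefore
$$
J(p+q,0)+J(p-q,0)-2J(p,0)\ge q^2\Big(\arsinh\frac1p-\frac1R\Big)+\frac{q^4}{12}\cdot\frac{1+4p^2}{p^2R^5}.
$$
Combining these bounds with Lemma \ref{square} and $q\le1-p$, we obtain
\begin{equation}\label{quartic}
\frac{\Delta(v,-w)}{\sqrt2\,q^2}\le h(p)-\frac{q^2}{12}\Big(N(p)-\frac2{1-p^2}\Big),
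\end{equation}
where
$$
h(p)=2-\frac{2p^2}R-\arsinh\frac1p,\qquad N(p)=\frac1{p^2R}+\frac2{R^3}+\frac2{\sqrt{R^2+(1-p)^2/2}} .
$$

\textit{Step 3: reduction to one variable.} The function $N$ is convex on $(0,1]$, because the second derivatives of its three terms are at least $6/(p^4R)$, $-6\cdot\mathbf 1_{\{p<1/2\}}$ and $-2$. From $N(0.6)\approx5.3096$ and $N'(0.6)\approx-11.1226$ we get
\begin{equation}\label{tangentN}
N(p)\ge0.86+11.12\,(1-p).
\end{equation}
With $\Omega=3.38$ we have $|\psi(v)-\psi(w)|=|\sin(\Omega p)\sin(\Omega q)|/\sigma$. On $0\le q\le1/2$ the function
$$
\frac{\sin^2\Omega q}{q^2}=\Omega^2\prod_{n\ge1}\Big(1-\frac{\Omega^2q^2}{n^2\pi^2}\Big)^2
$$
is convex in $q^2$, being a product of nonnegative decreasing convex functions. After multiplication by $a/(\sqrt2\sigma^2)$, its tangent at $q^2=0.16$ has intercept $\approx0.14933$ and slope $\approx-0.38411$. Thus
\begin{equation}\label{tangentpsi}
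\frac{a(\psi(v)-\psi(w))^2}{\sqrt2\,q^2}\ge(0.1493-0.3842\,q^2)\sin^2\Omega p .
\end{equation}
By \eqref{quartic}--\eqref{tangentpsi} it suffices to show $\Phi(p,q^2)>0$, where
$$
\Phi(p,y)=(0.1493-0.3842\,y)\sin^2\Omega p-h(p)+\frac y{12}\Big(0.86+11.12\,(1-p)-\frac2{1-p^2}\Big).
$$
As $\Phi$ is affine in $y$, we only need to prove that $\Phi_0(p)=\Phi(p,0)$ and $\Phi_1(p)=\Phi(p,(1-p)^2)$ are positive on $(0,1)$.

\textit{Step 4: positivity of $\Phi_0$ and $\Phi_1$.} The function
$$
-h''(p)=\frac{2(2-p^2)}{R^5}+\frac1{p^2R}+\frac1{R^3}
$$
is decreasing. Put $A_0=0.2986\,\Omega^2$ and $A_1=A_0+0.3842-0.7684\,\Omega^2(1-p)^2$. Then $\Phi_0''=-h''+A_0\cos2\Omega p$ and
\begin{align*}
\Phi_1''={}&-h''+A_1\cos2\Omega p-0.3842+\frac{1.72}{12}-\frac2{3(1+p)^3}\\
&+(1-p)(5.56+1.5368\,\Omega\sin2\Omega p).
\end{align*}
The last term is nonnegative. So for $i=0,1$,
$$
\Phi_i''\ge-h''+A_i\cos2\Omega p-\frac14-\frac2{3(1+p)^3},
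$$
and we have the following lower bounds. In the first two rows we use only the size of $|A_i|$. In the last row we use $0<A_i<3.8$ and $\cos2\Omega p>-0.205$.
\begin{center}
\begin{tabular}{c|ccc}
range of $p$ & $-h''$ & $A_i\cos2\Omega p$ & $-2/(3(1+p)^3)$\\ \hline
$(0,1/3]$ & $9$ & $-5$ & $-0.67$\\
$[1/3,2/3]$ & $3.68$ & $-3.42$ for $i=0$,\ \ $-2.83$ for $i=1$ & $-0.29$\\
$[2/3,1)$ & $1.41$ & $-0.78$ & $-0.15$
\end{tabular}
\end{center}
Inserting them into the last inequality for $i=1$, and into the identity for $\Phi_0''$, shows that $\Phi_0''\ge1/5$ and $\Phi_1''\ge1/5$ on $(0,1)$. Consequently $\Phi_i\ge\Phi_i(0.6)-\frac52\Phi_i'(0.6)^2$. At $p=0.6$ we have $h\approx0.098809$, $h'\approx-0.35645$, $\sin^2\Omega p\approx0.805130$ and $\sin2\Omega p\approx-0.79220$, which gives
\begin{align*}
\Phi_0(0.6)&\approx0.02140, & \Phi_0'(0.6)&\approx-0.0433,\\
\Phi_1(0.6)&\approx0.00101, & \Phi_1'(0.6)&\approx-0.0032 .
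\end{align*}
Hence $\Phi_0>0.016$ and $\Phi_1>0.0009$, and \eqref{core} follows.
\end{proof}

\subsection{Upper bound on the even coefficient}

A commutator cannot control the diagonal coefficient $\tau$. Here we need that $T$ comes from probability measures, and that $\psi$ is a function of $\phi$. Let
$$
Z=\phi(V_1)-\phi(V_2),\qquad \bar Z=|\phi(V_1)|+|\phi(V_2)|,\qquad \delta=\E\bar Z^2-\lambda^2-\vartheta^2 .
$$
We have $|Z|\le\bar Z$, $\lambda=\E Z\phi(U)$ and $\vartheta=\E Z\tilde\psi(U)$. So $\delta\ge0$ by Bessel's inequality.

\begin{lemma}\label{link}
For all bivariate copulas $C_1,C_2$,
$$
2a\tau^2\le c(\delta+\delta_*)+c'(\vartheta^2+\vartheta_*^2),
$$
and the inequality is strict unless $\delta=\delta_*=\vartheta=\vartheta_*=0$.
\end{lemma}

\begin{proof}
Put $\bar\delta=(\delta+\delta_*)/2$ and $\Theta=(\vartheta^2+\vartheta_*^2)/2$. Since $|\tau|\le2$, we may assume $c\bar\delta+c'\Theta\le4a$. We have $\E\bar Z^2\ge(\E\bar Z)^2=4m_1^2/m_2>3.27$, and the same holds for $\bar Z_*$. Hence $\lambda^2\ge3.27-\bar\delta-\Theta\ge3.27-4a/c'$, and so $|\lambda|>1.5$.

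Let $k=m_4/m_1$ and $n^2=m_6-2km_3+k^2\approx0.17227$, and define the even function $\chi=(k-s^3)/n$. Then
$$
\E\chi(U)^2=1,\qquad\E\chi(U)|\phi(U)|=0,\qquad\chi\le1.523 .
$$
We estimate $y=\E\chi(U)\bar Z$ from both sides.

First, $\tau$ is the difference of the two nonnegative numbers $\frac12\E(\psi(U)-\psi(V_i))^2$, so $|\tau|$ is at most their sum. The identity
$$
(u^2-v^2)^2+\tfrac13(u-v)^4=\tfrac43(u^3-v^3)(u-v)
$$
therefore gives
$$
|\tau|\le\frac2{3\sigma^2}\sum_{i=1}^2\left(2m_4-\E s(U)^3s(V_i)-\E s(V_i)^3s(U)\right)=\sqrt\Gamma\;\frac{y+y_*}2,
$$
where $\Gamma=16m_2n^2/(9\sigma^4)\approx9.365$. Note that $a\Gamma<c$.

Second, let $f=\lambda\phi+\vartheta\tilde\psi/2$. From $|Z|\le\bar Z$ we get
$$
\E(\bar Z-|f(U)|)^2\le\E\bar Z^2-2\,\E Zf(U)+\|f\|^2=\delta+\vartheta^2/4 .
$$
The even part of $|f|$ is $\max(|\lambda\phi|,|\vartheta\tilde\psi|/2)$. As $\phi$ is concave on $[0,1]$ with $\phi(1/2)>1$ and $\phi(1)>1$, we have $|\phi(u)|\ge\min(2|u|,1)$. Also $|\vartheta\tilde\psi|/2\le0.71|\vartheta|<|\lambda|$ by \eqref{overlap} and $|\vartheta|\le2$. It follows that
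\begin{align*}
\E\chi(U)|f(U)|&=\E\chi(U)\big(|\vartheta\tilde\psi(U)|/2-|\lambda\phi(U)|\big)_+\\
&\le1.523\,\E\big(0.71|\vartheta|-3|U|\big)_+\le0.13\,\vartheta^2 .
\end{align*}
By Cauchy--Schwarz, $y\le\sqrt{\delta+\vartheta^2/4}+0.13\,\vartheta^2$, and likewise for $y_*$.

The two estimates and the concavity of the square root show that $x=|\tau|/\sqrt\Gamma$ satisfies $x\le\sqrt{\bar\delta+\Theta/4}+0.13\,\Theta$. We also have $x\le2/3$. For nonnegative numbers, $x\le A+B$ implies $x^2\le A^2+2xB$. Hence $x^2\le\bar\delta+0.43\,\Theta$ and
$$
a\tau^2\le a\Gamma(\bar\delta+0.43\,\Theta).
$$
The assertion follows from $a\Gamma<c$ and $0.43\,c<c'$.
\end{proof}

\subsection{Upper bound on $\EE(C_1,C_2)$ for bivariate copulas}

We can now prove the main result.

\begin{theorem}\label{main}
For all bivariate copulas $C_1$ and $C_2$,
$$
\EE(C_1,C_2)\le\EE(C^+,C^-)=\frac{\sqrt2}3\left(\sqrt2+\log(1+\sqrt2)-2\right).
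$$
Equality holds if and only if $\{C_1,C_2\}=\{C^+,C^-\}$.
\end{theorem}

\begin{proof}
By \eqref{gram} we have $\ip f{Lf}=\int\|K_tf\|^2\nu(dt)\ge\|M_bf\|^2$ for every $b$. We use this with $b=\alpha$ on $\HH_o$ and with $b=\gamma$ on $\HH_e$. Since $(\kappa_1^\alpha)^2>c$ and $(\kappa_2^\gamma)^2>a$, the operator $L'$ with kernel
$$
\ell'(v,w)=\ell(v,w)-a\psi(v)\psi(w)-c\phi(v)\phi(w)
$$
is positive semidefinite. Let $l_j\ge0$ and $f_j$ be its eigenvalues and eigenfunctions. Jensen's inequality, Mercer's theorem and \eqref{E0} give
\begin{align*}
\tr(TL'T^*)=\sum_jl_j\|Tf_j\|^2&\le\E\sum_jl_j(f_j(V_1)-f_j(V_2))^2\\
&=\E\big(\ell'(V_1,V_1)+\ell'(V_2,V_2)-2\ell'(V_1,V_2)\big)\\
&=\EE_0+\E\big(\Delta(V_1,V_2)-a(\psi(V_1)-\psi(V_2))^2-cZ^2\big).
\end{align*}
As $\bar Z^2=Z^2+4(\phi(V_1)\phi(V_2))_+$, Lemma \ref{pointwise} bounds this by $\EE_0-c\,\E\bar Z^2$. Therefore
\begin{align*}
\tr(TLT^*)-\Lambda(T)&=\tr(TL'T^*)+a\tau^2+c\lambda^2+(c-c')\vartheta^2\\
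&\le\EE_0+a\tau^2-c\delta-c'\vartheta^2 .
\end{align*}
We add the same inequality for $T^*$. Lemmas \ref{representation}, \ref{commutator} and \ref{link} then yield
$$
2\EE(C_1,C_2)\le2\EE_0+2a\tau^2-c(\delta+\delta_*)-c'(\vartheta^2+\vartheta_*^2)\le2\EE_0 .
$$

Now suppose that equality holds, so that every inequality in this chain is an equality. By Lemma \ref{pointwise}, $|V_1|=|V_2|$ almost surely, and likewise for the transposed copulas. Hence $T\psi=T^*\psi=0$ and $\E\bar Z^2=4$. By Lemma \ref{link}, $\delta=\vartheta=0$, and so $\lambda^2=4$. After exchanging $C_1$ and $C_2$ if necessary we have $\lambda=2$, which forces
$$
\phi(V_1)=\phi(U)=\phi(-V_2)\quad\text{a.s.}
$$
Two distinct points of $[-1,1]$ with the same value of $\phi$ have the sum $\pm\pi/1.69$. So $V_1=U=-V_2$ almost surely on the event $|U|<0.85$.

Moreover $T\phi=T^*\phi=2\phi$, and thus $\Lambda(T)=\Lambda(T^*)=0$. Equality in Lemma \ref{commutator} now shows that $T$ commutes with almost every $K_t$, and hence with $M_\gamma$. The eigenvalues of $M_\gamma$ are simple, so $e_1^\gamma$ is an eigenfunction of $T$. Looking at $|U|<0.85$ we see that the eigenvalue is $2$. This forces $e_1^\gamma(V_1)=e_1^\gamma(U)=e_1^\gamma(-V_2)$ almost surely. Since $\phi$ and $e_1^\gamma$ are sine functions with different frequencies below $\pi$, together they separate the points of $[-1,1]$. We conclude that $V_1=U=-V_2$ almost surely, that is, $C_1=C^+$ and $C_2=C^-$.
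\end{proof}

\section{Bounds on the Energy Score\label{S3}}

\subsection{Sharp bound on the discrimination ability}

Let $ES(F,G)=\int ES(F,\bsy)\,G(d\bsy)$ be the expected score of the forecast $F$ when $G$ is the true distribution. Following \cite{pinson2013}, we measure the discrimination ability by the relative increase over the score of the correct forecast.

\begin{corollary}\label{score}
For all bivariate copulas $C_1,C_2$,
$$
0\le\frac{ES(C_1,C_2)-ES(C_2,C_2)}{ES(C_2,C_2)}\le\sqrt2+\log(1+\sqrt2)-2\approx0.2956 .
$$
The upper bound is attained if and only if $\{C_1,C_2\}=\{C^+,C^-\}$.
\end{corollary}

\begin{proof}
The quotient equals $\EE(C_1,C_2)/S(C_2,C_2)$. \cite{bernard2020} show that $S(C,C)\ge\sqrt2/3$ for every bivariate copula $C$, and this value is attained by $C^+$ and $C^-$. Now apply Theorem \ref{main}.
\end{proof}

For comparison, the bounds $\sqrt2/3\le S(C_1,C_2)\le1/\sqrt3$ of \cite{bernard2020} give the constant $\sqrt6-2\approx0.449$. For arbitrary continuous marginals, Corollary \ref{score} applies to the energy score of the probability integral transforms. Up to an affine normalization this is the copula energy score of \cite{ziel2019}.

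\subsection{Higher dimensions and other exponents}

One might expect Theorem \ref{main} to be a case of a general principle saying that perfect monotone dependence is extremal. We show that there is no such principle. Both counterexamples are built from the copula $C^\|$ of \cite{bernard2020}. On $[-1,1]^2$ it is the distribution of $(Y_1,Y_2)=\pm(W,W-1)$, where $W$ is uniform on $[0,1]$ and the sign is fair and independent of $W$.

\begin{definition}
A \textit{monotone copula} is the uniform distribution on a main diagonal of the cube. Equivalently, any two of its coordinates are comonotone or countermonotone.
\end{definition}

\begin{theorem}\label{higher}
The maximal energy distance between two copulas of dimension $d\ge2$ is attained by a pair of monotone copulas if and only if $d=2$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} we only have to consider $d\ge3$. Let $D_1,D_2$ be monotone copulas, and let $\rho$ be the cosine of the angle between their diagonals. From $\sqrt{B+x}+\sqrt{B-x}\le2\sqrt B-x^2/(4B^{3/2})$ we get
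\begin{align*}
\frac{\EE(D_1,D_2)}{\sqrt d}&=2\,\E\sqrt{U^2+U'^2-2\rho UU'}-\frac43\\
&\le\frac23\big(\sqrt2+\arsinh1-2\big)-\frac23\Big(\arsinh1-\frac1{\sqrt2}\Big)\rho^2 .
\end{align*}
This is less than $0.1971$. For $d=3$ it is less than $0.1842$, because then $|\rho|\ge1/3$.

Let $n$ be an even integer nearest to $d/2$. Let $C$ be the distribution of the vector whose first $n$ coordinates are $Y_1,-Y_1,Y_1,\ldots$ and whose other $d-n$ coordinates are $Y_2,-Y_2,Y_2,\ldots$. Put $\theta=n/d$, and let $\epsilon=0$ for even $d$ and $\epsilon=1/d$ for odd $d$. With primes denoting independent copies,
$$
\frac{S(C,C)}{\sqrt d}=\E\sqrt{\theta(Y_1-Y_1')^2+(1-\theta)(Y_2-Y_2')^2}.
$$
This is concave in $\theta$ and symmetric about $1/2$. It is therefore at most $\frac16+\frac12\E\sqrt{1+(W-W')^2}<0.705$. Further, $S(C^+,C^+)/\sqrt d=2/3$ and
$$
\frac{S(C^+,C)}{\sqrt d}=f(\theta,\epsilon):=\E\sqrt{U^2-2\epsilon U(1-W)+\theta W^2+(1-\theta)(1-W)^2}.
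$$
The integral over $U$ is elementary. The integrand is convex in $W$, so the midpoint rule with the nodes $\frac18,\frac38,\frac58,\frac78$ gives lower bounds, namely
$$
f(\tfrac13,0)=f(\tfrac23,0)>0.7895,\qquad f(\tfrac25,\tfrac15)>0.788,\qquad f(\tfrac23,\tfrac13)>0.7789 .
$$

The function $f$ is concave on $\{0\le\theta\le1-\epsilon^2\}$. For even $d\ge4$ we have $\theta\in[\frac13,\frac23]$. For $d\equiv1\pmod 4$ the point $(\theta,\epsilon)$ lies between $(\frac12,0)$ and $(\frac25,\frac15)$. For $d\equiv3\pmod 4$ it equals $(1-\frac3d)(\frac12,0)+\frac3d(\frac23,\frac13)$. Hence $f(\theta,\epsilon)>0.7849$ for $d\ge4$, and $f(\theta,\epsilon)>0.7789$ for $d=3$. So $\EE(C^+,C)/\sqrt d$ exceeds $0.198$ for $d\ge4$ and $0.186$ for $d=3$. In both cases $\EE(C^+,C)>\EE(D_1,D_2)$.
\end{proof}

\begin{example}\label{smallbeta}
Let $\EE_\beta$ be the generalized energy distance, in which $\|\cdot\|_2$ is replaced by $\|\cdot\|_2^\beta$ with $\beta\in(0,2)$. As $\beta\to0$, the quotient $\EE_\beta/\beta$ tends to the same expression with $\log\|\cdot\|_2$, which is invariant under similarities. A similarity maps the bivariate copulas $C^+$, $C^-$ and $C^\|$ to the distributions of $(U,0)$, $(0,U)$ and $(U/2,\pm1/2)$. Elementary integration then gives
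\begin{align*}
\lim_{\beta\to0}\EE_\beta(C^+,C^-)/\beta&=\frac\pi2-\log2\approx0.878,\\
\lim_{\beta\to0}\EE_\beta(C^+,C^\|)/\beta&=\log\frac54+\frac32\arctan\frac12\approx0.919 .
\end{align*}
Thus for small $\beta$ the Fr\'echet bounds do not maximize $\EE_\beta$, even for $d=2$.
\end{example}

\section{Conclusions\label{S4}}

Among all misspecifications of a bivariate copula, the energy score penalizes the exchange of comonotonicity and countermonotonicity most heavily, both in absolute and in relative terms. Even this error increases the expected score by less than $30\%$.

Several questions remain open. We do not know the exact set of exponents $\beta$ for which the Fr\'echet bounds maximize $\EE_\beta$. It contains $\beta=1$ and excludes all small $\beta$, and we expect it to be an interval $[\beta_0,2)$. For $d\ge3$, Theorem \ref{higher} rules out the natural candidates but does not identify a maximizing pair. Finally, Lemma \ref{representation} carries over to any common marginal distribution with bounded support, but our estimates use uniform marginals. It would be interesting to know for which other marginals the Fr\'echet bounds remain extremal.

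\begin{thebibliography}{99}

\bibitem[Ansari(2026)]{ansari2026}
Ansari, J. (2026). Copulas farthest from independence in quadratic Wasserstein distance. arXiv:2609.23940.

\bibitem[Bernard and M\"uller(2020)]{bernard2020}
Bernard, C. and M\"uller, A. (2020). Dependence uncertainty bounds for the energy score and the multivariate Gini mean difference. \textit{Dependence Modeling} 8, 239--253.

\bibitem[Bernard et al.(2022)]{bernard2022}
Bernard, C., M\"uller, A. and Oesting, M. (2022). $L_p$-norm spherical copulas. arXiv:2206.10180.

\bibitem[Brown(1966)]{brown1966}
Brown, J. R. (1966). Approximation theorems for Markov operators. \textit{Pacific Journal of Mathematics} 16, 13--23.

\bibitem[Gneiting and Raftery(2007)]{gneiting2007}
Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \textit{Journal of the American Statistical Association} 102, 359--378.

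\bibitem[Gretton et al.(2005)]{gretton2005}
Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \textit{Algorithmic Learning Theory}, 63--77. Springer.

\bibitem[Hadley et al.(1992)]{hadley1992}
Hadley, S. W., Rendl, F. and Wolkowicz, H. (1992). A new lower bound via projection for the quadratic assignment problem. \textit{Mathematics of Operations Research} 17, 727--739.

\bibitem[Maga(2026)]{maga2026}
Maga, B. (2026). Chebyshev centers and radius of the set of permutons. arXiv:2602.02889.

\bibitem[Pinson and Tastu(2013)]{pinson2013}
Pinson, P. and Tastu, J. (2013). Discrimination ability of the energy score. Technical report, Technical University of Denmark.

\bibitem[Schoenberg(1938)]{schoenberg1938}
Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \textit{Annals of Mathematics} 39, 811--841.

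\bibitem[Schrott(2026)]{schrott2026}
Schrott, S. (2026). Couplings farthest from the independent Gaussian. arXiv:2609.10467.

\bibitem[Sejdinovic et al.(2013)]{sejdinovic2013}
Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \textit{Annals of Statistics} 41, 2263--2291.

\bibitem[Stock(2022)]{stock2022}
Stock, M. (2022). \textit{Investigations on the discrimination ability of multivariate scoring rules}. Dissertation, Universit\"at Siegen.

\bibitem[Sz\'ekely and Rizzo(2017)]{szekely2017}
Sz\'ekely, G. J. and Rizzo, M. L. (2017). The energy of data. \textit{Annual Review of Statistics and Its Application} 4, 447--479.

\bibitem[Wang and Zhang(2025)]{wang2025}
Wang, R. and Zhang, Z. (2025). Quadratic-form optimal transport. arXiv:2501.04658.

\bibitem[Ziel and Berk(2019)]{ziel2019}
Ziel, F. and Berk, K. (2019). Multivariate forecasting evaluation: on sensitive and strictly proper scoring rules. arXiv:1910.07325.

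\end{thebibliography}

\end{document}
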